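# A short proof of stability for infinite-horizon optimal control with discounted cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Postoyan, Buşoniu, Nešić and Daafouz proved that discounted optimal inputs stabilize a nonlinear discrete-time system semiglobally and practically as the discount factor tends to one. Besides conditions for the existence of optimal inputs, they assume that $\mathcal K_\infty$ functions of a state measure bound the stage cost from below and the undiscounted value function from above. We prove this theorem at full strength by applying one cost inequality twice on a finite time window and then shifting the window. The proof uses no Lyapunov inequality, invariant sublevel set or comparison lemma, and it gives the $\mathcal{KL}$ bound and a sufficient discount factor in closed form. The method also applies when the lower bound on the stage cost is relaxed to a dissipation inequality expressing detectability.

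## I. INTRODUCTION

Discounted optimal control weights the cost incurred at time $k$ by $\gamma^k$, where $\gamma\in(0,1)$. It is the usual formulation in dynamic programming and reinforcement learning. Because distant costs count for little, an optimal controller may let the state diverge, even in a scalar linear-quadratic problem [1, Example 1].

Postoyan, Buşoniu, Nešić and Daafouz [1, Theorem 3] showed that, under controllability and detectability conditions (Assumptions 1–2 below), stability holds semiglobally and practically for $\gamma$ close to one. They first prove that the value function satisfies a Lyapunov inequality with a perturbation that vanishes as $\gamma\to1$. They then invoke the proof of Corollary 1 of Grimm et al. [2] to obtain a bound on the solutions.

Later work also relies on Lyapunov inequalities. It covers weaker detectability conditions [3], finite horizons [4], dissipative problems [5], [6] and, recently, value iteration with a stopping criterion [7]. To reach a semiglobal practical estimate by this route, one has to dominate the perturbation between two sublevel sets, prove that these sets are invariant, and convert a nonlinear decrease condition into a $\mathcal{KL}$ bound independent of $\gamma$.

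We give a proof in which none of these steps occurs. On a time window where the discount weights are at least $1/2$, the total cost is bounded in terms of the first state. This bound says that some state in the window is small. Applied again from that state, it says that the last state is small. Shifting the window then proves the theorem.

The ingredients are classical. The double use of a summability bound is the standard argument behind Datko-type theorems [8]; nonlinear discrete-time summability criteria are given in [9]. Using a cost bound to find a time at which the state is small is also familiar from model predictive control [2]. Repeating a finite-time estimate to obtain semiglobal practical stability is a technique from averaging theory [10], [11]. For discounted problems, the closest statement we know is [12, Theorem 8], which gives a time, independent of $\gamma$ near one, within which a stochastic system visits a target set with high probability. That is a recurrence property, and it does not include a $\mathcal{KL}$ estimate. Our contribution is to show that the classical arguments, applied on a window where the discount can be ignored, give the whole theorem of [1]. We are not aware of an earlier proof of this form. None of the cited results is used in our proofs.

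Sections II and III give the notation and the problem. The theorem is proved in Section IV. Section V adapts the proof to a weaker detectability condition, and Section VI concludes.

## II. PRELIMINARIES

We write $\mathbb R_{\ge0}=[0,\infty)$, $\mathbb Z_{\ge0}=\{0,1,\dots\}$ and $\mathbb Z_{>0}=\{1,2,\dots\}$. The class $\mathcal K$ consists of the continuous, strictly increasing functions $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that vanish at zero. Its unbounded members form the class $\mathcal K_\infty$, which is closed under inversion and composition. A continuous function $\beta:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ belongs to $\mathcal{KL}$ if $\beta(\cdot,t)\in\mathcal K$ for every $t\ge0$ and $\beta(s,\cdot)$ decreases to zero for every $s>0$.

## III. PROBLEM STATEMENT

The setting is that of [1]. The system is
$$x_{k+1}=f(x_k,u_k),\qquad u_k\in\mathcal U(x_k), \tag{1}$$
where $x_k\in\mathbb R^n$ and each set $\mathcal U(x)\subseteq\mathbb R^m$ is non-empty. Let $\mathcal W:=\{(x,u):x\in\mathbb R^n,\ u\in\mathcal U(x)\}$. For an initial state $x_0=x$ and an admissible input sequence $\mathbf u=(u_0,u_1,\dots)$, the cost and the value function are
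$$J_\gamma(x,\mathbf u):=\sum_{k=0}^\infty\gamma^k\ell(x_k,u_k),\qquad V_\gamma(x):=\inf_{\mathbf u}J_\gamma(x,\mathbf u), \tag{2}$$
where $\ell:\mathcal W\to\mathbb R$ is the stage cost and $\gamma\in(0,1]$. The undiscounted problem is the case $\gamma=1$.

We call a solution $(x_k,u_k)_{k\ge0}$ of (1) *$\gamma$-optimal* if its cost equals $V_\gamma(x_0)$. The size of the state is measured by a function $\sigma:\mathbb R^n\to\mathbb R_{\ge0}$, such as a norm or the distance to a set. The goal is to bound $\sigma(x_k)$ along every $\gamma$-optimal solution.

## IV. ANALYSIS OF THE DISCOUNTED PROBLEM

We use the two assumptions of [1]. There, $\sigma$ is also required to be continuous and positive definite, which we do not need.

**Assumption 1.**

(i) On $\mathcal W$, the map $f$ is continuous, and $\ell$ is nonnegative and lower semicontinuous.

(ii) The set $\{(x,u)\in\mathcal W:x\in C\}$ is compact whenever $C\subset\mathbb R^n$ is compact.

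(iii) $V_1(x)<\infty$ for every $x\in\mathbb R^n$.

**Assumption 2.** There are $\rho,\alpha\in\mathcal K_\infty$ such that
$$V_1(x)\le\alpha(\sigma(x))\quad\text{and}\quad \ell(x,u)\ge\rho(\sigma(x))\qquad\forall (x,u)\in\mathcal W. \tag{3}$$

Since $\ell\ge0$, we have $V_\gamma\le V_1<\infty$. Assumption 1 ensures that optimal solutions exist. This is known [13], and we include the usual compactness argument for completeness.

**Proposition 1.** Under Assumption 1, for every $\gamma\in(0,1]$ and $x\in\mathbb R^n$ there is a $\gamma$-optimal solution with $x_0=x$.

*Proof.* Define $X_0:=\{x\}$, $C_k:=\{(z,u)\in\mathcal W:z\in X_k\}$ and $X_{k+1}:=f(C_k)$. These sets are compact by induction. The solutions starting at $x$ form a non-empty subset of the compact product $\prod_{k\ge0}C_k$, and this subset is closed because $f$ is continuous. On it, the cost is the supremum of its lower semicontinuous partial sums. The cost is therefore lower semicontinuous and attains its minimum. ∎

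The next statement is Theorem 3 of [1], with explicit $\beta$ and $\gamma^\star$.

**Theorem 1.** Suppose Assumptions 1–2 hold, and define $\beta\in\mathcal{KL}$ by
$$\beta(s,t):=\rho^{-1}\!\left(2\alpha\!\left(\rho^{-1}\!\left(\frac{2\alpha(s)}{t+1}\right)\right)\right). \tag{4}$$
Given $\delta,\Delta>0$, choose $N\in\mathbb Z_{>0}$ with $\beta(\Delta,N)\le\min\{\delta,\Delta\}$, and let $\gamma^\star:=2^{-1/(2N)}$. Then, for every $\gamma\in(\gamma^\star,1)$, every $\gamma$-optimal solution with $\sigma(x_0)\le\Delta$ satisfies
$$\sigma(x_k)\le\max\{\beta(\sigma(x_0),k),\delta\}\qquad\forall k\in\mathbb Z_{\ge0}. \tag{5}$$

*Proof.* Write $s_j:=\sigma(x_j)$, and take integers $0\le i\le k\le i+2N$. The tail of the solution from time $i$ is $\gamma$-optimal, since a cheaper tail would lower the total cost. As $\gamma^{j-i}\ge1/2$ for $i\le j\le k$, (3) gives
$$\frac12\sum_{j=i}^k\rho(s_j)\le\sum_{j=i}^\infty\gamma^{j-i}\ell(x_j,u_j)=V_\gamma(x_i)\le\alpha(s_i). \tag{6}$$

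Choose $p\in\{i,\dots,k\}$ with $s_p$ smallest. Applying (6) to the windows $[i,k]$ and $[p,k]$, we obtain
$$(k-i+1)\rho(s_p)\le2\alpha(s_i)\qquad\text{and}\qquad\rho(s_k)\le2\alpha(s_p).$$
Eliminating $s_p$ gives
$$s_k\le\beta(s_i,k-i). \tag{7}$$

With $i=0$, this proves (5) for $k<N$. It also shows that, whenever $s_i\le\Delta$,
$$s_k\le\beta(\Delta,N)\le\min\{\delta,\Delta\}\qquad\text{for } i+N\le k\le i+2N. \tag{8}$$
In particular $s_{i+N}\le\Delta$, so (8) holds successively for $i=0,N,2N,\dots$. Hence $s_k\le\delta$ for all $k\ge N$. ∎

The function $\beta$ depends only on $\rho$ and $\alpha$, so it is the same for all $\delta$, $\Delta$ and $\gamma$, as required in [1]. The integer $N$ exists because $\beta(\Delta,\cdot)$ tends to zero. By (4), one may take
$$N=\left\lceil\frac{2\alpha(\Delta)}{\rho\big(\alpha^{-1}\big(\tfrac12\rho(\min\{\delta,\Delta\})\big)\big)}\right\rceil .$$
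The condition $\gamma>\gamma^\star$ says that the half-life of the discount weights exceeds twice the settling time $N$. This gives a concrete form to the effective horizon discussed in [1].

When $\gamma=1$, inequalities (6) and (7) hold on windows of any length. Thus $\sigma(x_k)\le\beta(\sigma(x_0),k)$ for all $x_0$ and $k$, which is the global result for the undiscounted problem in [1, Theorem 1].

We do not claim that $\gamma^\star$ is sharp. When $\rho$ and $\alpha$ are linear, for instance, Lyapunov analysis gives a threshold independent of $\delta$ and $\Delta$; see [3] and [7, Section III-B].

## V. A WEAKER DETECTABILITY CONDITION

The journal version [3] of [1] allows stage costs that penalize only part of the state. Following [2], it replaces the lower bound on $\ell$ by a dissipation inequality. This section, which is not needed for Theorem 1, shows that the window argument also covers conditions of that type.

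**Assumption 3.** There are $W:\mathbb R^n\to\mathbb R_{\ge0}$ and $\rho,\alpha,\chi\in\mathcal K_\infty$ such that, for all $\gamma\in(0,1)$ and $(x,u)\in\mathcal W$, we have $V_\gamma(x)\le\alpha(\sigma(x))$, $W(x)\le\alpha(\sigma(x))$ and
$$W(f(x,u))-W(x)\le-\rho(\sigma(x))+\chi(\ell(x,u)). \tag{9}$$

Assumption 2 implies Assumption 3 with $W=0$ and $\chi$ the identity.

**Theorem 2.** Under Assumptions 1 and 3, there is $\beta\in\mathcal{KL}$ with the following property. For all $\delta,\Delta>0$ there is $\gamma^\star\in(0,1)$ such that (5) holds for every $\gamma\in(\gamma^\star,1)$ and every $\gamma$-optimal solution with $\sigma(x_0)\le\Delta$.

*Proof.* It suffices to find $\beta\in\mathcal{KL}$, independent of $\gamma$, such that (7) holds along every $\gamma$-optimal solution whenever $i\le k$ and $\gamma^{k-i}\ge1/2$. The choice of $N$ and $\gamma^\star$ and the last paragraph of the proof of Theorem 1 then apply unchanged.

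Fix such a window, and write $s_j:=\sigma(x_j)$, $w_j:=W(x_j)$ and $\ell_j:=\ell(x_j,u_j)$. As in (6),
$$\sum_{j=i}^k\ell_j\le2\alpha(s_i). \tag{10}$$

We first bound the smallest value $s_p$ among $s_i,\dots,s_k$. By (10), the $q$-th largest of $\ell_i,\dots,\ell_k$ is at most $2\alpha(s_i)/q$. Summing (9) over the window and using $w_i\le\alpha(s_i)$ and $w_{k+1}\ge0$, we obtain
$$\rho(s_p)\le\mu(s_i,k-i),\qquad \mu(s,t):=\frac{\alpha(s)}{t+1}+\frac1{t+1}\sum_{q=1}^{t+1}\chi\!\left(\frac{2\alpha(s)}q\right). \tag{11}$$
The running averages of a sequence that decreases to zero also decrease to zero. Hence $\mu$, extended to real $t\ge0$ by linear interpolation, belongs to $\mathcal{KL}$.

We next bound the last value $s_k$. Let $c(s):=\chi(2\alpha(s))$. By (9) and (10),
$$w_{j+1}\le w_j-\rho(s_j)+c(s_i)\qquad\text{for } i\le j\le k.$$
If $\rho(s_j)\ge c(s_i)$, then $w_{j+1}\le w_j$. Otherwise, $w_{j+1}\le\alpha(\rho^{-1}(c(s_i)))+c(s_i)$. By induction on $j$,
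$$w_k\le\alpha(s_i)+\alpha(\rho^{-1}(c(s_i)))+c(s_i).$$
Since $w_{k+1}\ge0$, we also have $\rho(s_k)\le w_k+c(s_i)$. Therefore
$$s_k\le\kappa(s_i),\qquad\kappa:=\rho^{-1}\circ\big(\alpha+\alpha\circ\rho^{-1}\circ c+2c\big)\in\mathcal K_\infty. \tag{12}$$

Applying (12) to the window $[p,k]$ and then using (11), we obtain (7) with $\beta:=\kappa\circ\rho^{-1}\circ\mu$. ∎

When $\chi$ is the identity, no separate argument is needed. Summing (9) and using (10) gives $\sum_{j=i}^k\rho(s_j)\le3\alpha(s_i)$, so the proof of Theorem 1 applies with $3\alpha$ in place of $2\alpha$.

## VI. CONCLUSIONS

Under the assumptions of [1], semiglobal practical stability follows directly from the cost bound (6) on windows where the discount weights are at least one half. The proof gives explicit estimates, includes the undiscounted case, and extends to detectability in the form (9). It concerns nominal optimal solutions only. Robustness to perturbations, which [1] and [3] approach through continuity of a Lyapunov function, is not treated here.
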